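\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist{nosep}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Exm}[Thm]{Example}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\bin}{\{0,1\}}
\newcommand{\Ser}{\mathsf{Ser}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Pub}{\mathsf{Pub}}
\newcommand{\Priv}{\mathsf{Priv}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\negl}{\mathsf{negl}}

\title{Verifiable Differential Privacy without an Honest Server}
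\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verifiable differential privacy (DP) lets an outside party check that a noisy statistic was computed correctly. The check does not certify privacy, which still depends on some server being honest. If all servers run the same backdoored library, existing protocols can reveal the exact statistic while every proof verifies.

We show that server honesty can be replaced by a limit on what leaves the servers. In our model, all servers are malicious and share arbitrary secrets with an adversary who controls the verifier and all clients but one. The adversary may talk to the servers freely. Their messages leave only if they pass the public, deterministic verification, and at most $B$ further bits escape by other routes. Under the decisional linear assumption, for every polynomial $B$ and every efficient mechanism, two such servers emulate a trusted curator. Even their decisions to abort reveal nothing beyond the output. Clients only send messages, and the usual guarantee is retained when one server is honest and the other is unconfined. A single server cannot give this guarantee beyond local DP, but we can still ensure that its backdoor leaks only by failing verification.
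\end{abstract}

\section{Introduction}

Distributed systems for private statistics, such as Prio~\cite{prio}, split each client's record among several servers. Together with differential privacy (DP)~\cite{DMNS}, this approaches the accuracy of a trusted curator without showing the data to any one machine. It also lets the clients go offline after uploading.

Since servers may deviate from the mechanism, recent protocols make them prove that they followed it~\cite{BC23,BGKW}. Sun and He~\cite{VDDP} formalized this as verifiable distributed differential privacy (VDDP) and gave an efficient discrete Laplace protocol, VDDLM. One of their main motivations is their discovery that DP libraries can contain undetectable backdoors~\cite{GPM}.

That threat remains open in its most natural form. The privacy guarantee of VDDP requires an honest server, whereas a backdoor in a shared library corrupts all servers at once. The servers can then pass every check and still reveal the exact statistic to the author of the backdoor (Example~\ref{ex:seed}).

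Nothing can be done if these servers may transmit their shares at will. An operator can, however, limit a machine's outgoing traffic without understanding its software. We therefore ask whether verification itself can guarantee privacy, if it is applied to messages before they leave the servers. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item We define privacy against \emph{confined} servers, all of which may be malicious. Our main theorem states that two confined servers emulate a trusted curator for every efficient mechanism. We also show that one server yields only local DP, and that uploads must be longer than the covert bandwidth. \textbf{(Section~\ref{sec:def})}
\item We give a compiler in which the clients supply the randomness of the computation and of its proofs. A server can then find only one acceptable message per turn, yet its secret state can be simulated from its own shares alone. With one server, this already rules out backdoors that pass verification. \textbf{(Section~\ref{sec:force})}
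\item We construct the two-server protocol, in which aborts and covert bits are harmless as well. For mechanisms that act on a sum of the records, a client's work is polylogarithmic in the number of clients. \textbf{(Section~\ref{sec:two})}
\end{itemize}

\subsection{Related Work}

Table~\ref{tab:cmp} compares the trust assumptions. Protocols for verifiable DP~\cite{BC23,BGKW,VDDP}, including the recent one of Wang et al.~\cite{ViSA}, prove privacy for an honest curator or in the presence of an honest server.

\begin{table}[ht]
\centering
\caption{\emph{AS}: protection when all servers deviate from the protocol. \emph{NS}: no secret has to be generated honestly on the server side. \emph{CB}: covert bits from every server are tolerated.}
\label{tab:cmp}
\smallskip
\begin{tabular}{@{}lccc@{}}
\toprule
 & AS & NS & CB\\
\midrule
Verifiable DP~\cite{BC23,VDDP} & $\times$ & $\times$ & $\times$\\
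Reverse firewalls~\cite{MS15} & \checkmark & $\times$ & $\times$\\
Unique proofs~\cite{LMSa,QTW} & \checkmark & $\times$ & $\times$\\
Bounded-communication leakage~\cite{GIMSS} & $\times$ & $\times$ & \checkmark\\
\textbf{This work} & \checkmark & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

Subliminal channels go back to Simmons~\cite{Sim}. Reverse firewalls~\cite{MS15} and mediators~\cite{ASV} close them with a trusted party that has secret coins. Lepinski, Micali and shelat~\cite{LMSa,LMSb} instead fix a party's randomness in advance and use proofs that are unique. Quach, Tyner and Wichs~\cite{QTW} develop such proofs for detecting steganography. We take the idea of uniqueness from this line of work. Those proofs need a prover key that the eavesdropper does not know, and they do not stop a prover from signalling by an abort.

The closest work to our main theorem is that of Goyal, Ishai, Maji, Sahai and Sherstov~\cite{GIMSS}. They protect two servers that follow the protocol, with honest coins, against viruses that exchange boundedly many bits. Our servers may also choose their coins and alter their messages, which are far longer than the leakage bound. The wire encoding and Fourier argument in Section~\ref{sec:two} follow their approach. The principle of simulating each party's state locally is due to Bitansky, Canetti and Halevi~\cite{BCH}.

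We also use committed masks as in auditable computation~\cite{BDO}, a pairing equation of Groth, Ostrovsky and Sahai~\cite{GOS}, and non-committing encryption techniques~\cite{Bea97,DN00}. The new step is to obtain uniqueness and local simulation together, from randomness pooled among clients of whom only one is honest.

\section{Preliminaries}\label{sec:prelim}

The security parameter is $\kappa$, and all sizes are polynomial in $\kappa$. Adversaries and tests are non-uniform probabilistic polynomial-time (PPT) algorithms.

\subsection{Differential Privacy (DP)}

There are $n$ clients. Client $j$ holds $x_j\in X_j\subseteq\Z_K^d$, where $K$ is a power of two. An absent client contributes $0$. A \emph{mechanism} is a Boolean circuit $\M(x;\rho)\in\Z_K^{d'}$, applied to $x=\sum_jx_j$ and uniform coins $\rho$. This covers every efficient computation on a histogram. It also covers every efficient computation on the whole database, by giving the clients disjoint coordinates. The size $|\M|$ includes a circuit that decides membership in $X_j$.

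\begin{Def}[DP~\cite{DMNS} and IND-CDP~\cite{MPRV}]
A random variable $Y(x_j)$ is $(\varepsilon,\delta)$-DP if, for all neighbouring $x_j,x_j'$ and all tests $D$,
\[
\Pr[D(Y(x_j))=1]\le e^{\varepsilon}\Pr[D(Y(x_j'))=1]+\delta .
\]
It is $(\varepsilon,\delta)$-IND-CDP if this holds for PPT tests up to an additive $\negl(\kappa)$. A mechanism is DP if its output is DP in each $x_j$, for all valid or absent inputs of the other clients. We assume $\varepsilon=O(\log\kappa)$.
\end{Def}

\subsection{Cryptographic Primitives}\label{sec:prims}

\paragraph{Bilinear groups.}
Let $\G=\langle g\rangle$ have prime order $q>2^\kappa$ and a nondegenerate pairing $e:\G\times\G\to\G_T$. Put $\F=\F_q$. We assume that group elements can be represented by random strings: an efficient map sends a uniform string to a nearly uniform element, and a nearly uniform preimage can be sampled efficiently. The supersingular groups of~\cite{BF} have this property.

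Our only hardness assumption is \emph{decisional linear} (DLIN)~\cite{BBS}: for uniform exponents,
\begin{equation}\label{eq:dlin}
(g^\alpha,g^\beta,g^{\alpha r},g^{\beta s},g^{r+s})
\end{equation}
is indistinguishable from a uniform element of $\G^5$. It implies the existence of a pseudorandom generator $\mathsf{PRG}$.

DLIN also makes it infeasible to compute $g^{1/\tau}$ from a random $g^\tau$. An algorithm that does so with probability $\eta$ yields both $g^{1/\alpha}$ and $g^{1/\beta}$ with probability $\eta^2$, and the pairing tells us when it has succeeded. Pairing these with $g^{\alpha r}$ and $g^{\beta s}$ gives $e(g,g)^{r+s}$, which tests the last entry of~\eqref{eq:dlin}.

\paragraph{Commitments.}
For a uniform public $h\in\G$, we use Pedersen commitments $\Com(a;\alpha)=g^ah^\alpha$~\cite{Ped}. The pair $(a,\alpha)$ is an \emph{opening}.

\paragraph{Testable ciphertexts.}
Let $\Gen$ output the first two entries of~\eqref{eq:dlin} as $pk$, with $sk=(\alpha,\beta)$ nonzero. Let $\Enc(pk)$ output the last three entries as $ct=(c_1,c_2,c_3)$. Represent all these elements by random strings. The algorithm $\Test(sk,ct)$ checks that $c_1^{1/\alpha}c_2^{1/\beta}=c_3$. Except with negligible probability, it accepts $\Enc(pk)$ and rejects a uniform string. By DLIN, $(pk,ct)$ is a pseudorandom string.

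\paragraph{Proofs of knowledge.}
Clients use a simulation-extractable non-interactive zero-knowledge proof (NIZK) for NP, with a uniform reference string and a deterministic verifier. It has two properties. First, a simulator produces a reference string with a trapdoor, and proofs without witnesses, that are indistinguishable from real ones. Second, even after seeing simulated proofs, a PPT adversary has negligible probability of proving a new statement without the trapdoor extracting a witness from that proof. Such proofs exist under DLIN~\cite{DDOPS,GOS,Gro06}.

\paragraph{Honest-majority computation.}
For every $t$ and every deterministic circuit $F$, the BGW protocol~\cite{BGW,AL} lets $2t+1$ parties compute $F$ on their inputs, with fair coins and total circuit size $\mathrm{poly}(t,|F|)$. It is perfectly correct. The joint view of any $t$ parties has a distribution that depends only on their inputs and the output.

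\section{Privacy Definition}\label{sec:def}

\subsection{Client-Server-Verifier Setup with Confined Servers}\label{sec:setup}

We use the three roles of~\cite{VDDP}: clients, servers $\Ser_1,\dots,\Ser_k$, and a verifier. A public board initially holds a uniform reference string. A protocol has four synchronous phases.

\begin{enumerate}
\item \emph{Posting.} Each client writes one posting on the board.
\item \emph{Seeding.} The verifier posts public coins.
\item \emph{Delivery.} Each client sends each server one private message of fixed length.
\item \emph{Evaluation.} There are $R$ turns in a fixed order, with at least one for each server. In its turn, a server submits a string. A \emph{filter} applies a public deterministic predicate $\Chk$ to the board and the string. If the string passes, it is posted. If it fails, or the server is silent, only $\bot$ is posted and the run \emph{halts}.
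\end{enumerate}
A run that does not halt is \emph{accepted}, and its output $y$ is read from the board. Clients read nothing but the reference string. The filter has no coins and no keys.

\begin{Def}[Confined adversary]
An adversary is a tuple $(\A_0,\A_1,\dots,\A_k)$ of PPT algorithms with a shared random tape. The outside party $\A_0$ reads the board and controls the verifier and a fixed set of clients, leaving at least one client honest. Its clients may post last. For $i\ge1$, $\A_i$ replaces $\Ser_i$.

At any time, $\A_0$ may send arbitrary messages to any $\A_i$, and may ask it a \emph{covert query}, which $\A_i$ answers with one bit. The servers have no other outgoing channel. The adversary is \emph{$B$-confined} if it asks at most $B$ covert queries in total. We write $\View$ for the view of $\A_0$.
\end{Def}

Covert queries model side channels and imperfect isolation. The servers can use them adaptively to talk to each other through $\A_0$. Three challenges arise.

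\medskip\noindent\textbf{Challenge 1.} Correctly distributed noise need not be secret.

\begin{Exm}\label{ex:seed}
In VDDLM, the noise of $\Ser_i$ is determined by its seed $\sigma_i$ and a public coin. Suppose every server reads $\sigma_i$ from the shared tape and is otherwise honest. The public transcript has exactly the honest distribution. Yet $\A_0$ can subtract all the noise, with no covert query.
\end{Exm}

\noindent\textbf{Challenge 2.} Commitments and proofs can carry messages. A server may resample their randomness until a keyed hash of the result equals the next bit of its share. Proving that this randomness was sampled properly needs another proof, which has randomness of its own.

\medskip\noindent\textbf{Challenge 3.} A few bits suffice to violate DP, and a server can always send one by aborting.

\begin{Exm}
Suppose a count is released as $y=x+r_1+r_2$, where $\Ser_i$ knows the noise $r_i$. Even if the noise is secret and the proofs are unique, the two covert bits $r_i\bmod2$ reveal $x\bmod 2$. This determines the bit of the one honest client.
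\end{Exm}

\subsection{Security and Privacy Guarantees}

A protocol is \emph{complete} if a run with honest parties is accepted except with negligible probability.

\begin{Def}[Verifiability]
A protocol is \emph{verifiable} if a PPT extractor can generate a reference string that is indistinguishable from uniform, and extract inputs $x_j\in X_j\cup\{0\}$ from the postings, with the following guarantee. Let all clients and servers collude without confinement, and let the verifier be honest. Then there is a random variable $\rho$, statistically close to uniform given the Posting phase, such that the run is accepted with $y\ne\M(\sum_jx_j;\rho)$ only with negligible probability.
\end{Def}

\begin{Def}[Emulation]
A protocol \emph{emulates the curator} against an adversary if there is a PPT simulator of the following form. It chooses $x_j\in X_j\cup\{0\}$ for the corrupt clients and receives one sample $y=\M(\sum_jx_j;\rho)$. It then outputs a view whose board either halts or has output $y$. For all honest inputs, this view is computationally indistinguishable from $\View$.
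\end{Def}

By post-processing, emulating an $(\varepsilon,\delta)$-DP mechanism makes $\View$ $(\varepsilon,\delta)$-IND-CDP for every honest client.

\begin{Thm}[Main theorem]\label{thm:main}
Assume DLIN. For every mechanism $\M$ and every polynomial $B$, there is a complete and verifiable two-server protocol that emulates the curator against
\begin{enumerate}[label=(\alph*)]
\item every $B$-confined adversary, and
\item every adversary that leaves one server honest, however many covert bits the other server sends.
\end{enumerate}
All parties run in polynomial time. Each client runs in time $\mathrm{poly}(\kappa,B,|\M|,\log n)$.
\end{Thm}

Part (b) is the threat model of~\cite{VDDP}. It needs no filter, since the honest server can apply $\Chk$ itself. Part (a) keeps the accuracy of the central model with no honest server. For example, a count has error $O(1/\varepsilon)$, whereas local DP requires error $\Omega(\sqrt n)$ for constant $\varepsilon$~\cite{BNO,CSS}. The theorem does not need $\M$ to be private, so it is also a general result on secure computation.

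Both the second server and the dependence on $B$ are necessary.

\begin{Prop}\label{prop:limit}
Suppose a complete protocol is $(\varepsilon,\delta)$-IND-CDP for client $j$ against all $B$-confined adversaries. Suppose also that $k=1$, or that $k=2$ and one of the client's deliveries has at most $B$ bits. Then the reference string, the client's posting and all its deliveries are jointly $(\varepsilon,\delta)$-IND-CDP. That is, the client is already a computationally private local randomizer.
\end{Prop}

\begin{proof}
Let $D$ be a PPT test on this tuple. If $k=1$, the server holds the tuple. If $k=2$, then $\A_0$ reads the short delivery by covert queries and forwards it to the other server. The server holding the tuple stays silent if $D$ outputs $1$. Everyone otherwise follows the protocol. By completeness, the halting probability is within $\negl(\kappa)$ of $\Pr[D=1]$. Apply the privacy guarantee to the event that the run halts.
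\end{proof}

\section{Forced Execution}\label{sec:force}

This section addresses Challenges 1 and 2. We compile a protocol for honest servers into one in which a server's only choice is whether to continue.

\subsection{The Compiler}

An \emph{inner protocol} gives each server a fixed arithmetic circuit over $\F$, with three kinds of inputs:
\begin{itemize}[leftmargin=*]
\item \emph{data elements}, each supplied by one client, called its sponsor;
\item \emph{tape elements}, each with a fixed nonempty set of sponsoring clients;
\item \emph{public values}, which are efficient functions of earlier messages.
\end{itemize}
In each turn, one server evaluates further gates and sends the values of designated wires. Each multiplication gate also has a nonempty set of sponsors. We require the \emph{sponsor condition}: this set contains the sponsors of every data or tape element from which the gate can be reached in that server's circuit.

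A client derives its data from $x_j$ by a randomized encoding. Well-formed data are efficiently recognizable and decode to an element of $X_j$. All-zero data decode to $0$.

A server obtains a coin from a tape element $\omega$ as $(\chi^2+\chi)/2$, where $\chi=\omega^{(q-1)/2}$. This takes $O(\log q)$ gates. The coin has bias $1/(2q)$, and a uniform $\omega$ with a given coin is easy to sample. Up to negligible error, we may therefore describe a uniform tape by fair coins.

The compiled protocol is as follows.

\paragraph{Posting.}
Client $j$ draws a uniform \emph{contribution} in $\F$ for each tape element and each multiplication gate that it sponsors. It posts a fresh commitment to each contribution and each data element. It also posts a NIZK of knowledge of all the openings, with well-formed data. The statement includes $j$. If the proof fails, all of the client's values and blinding factors are taken to be zero.

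\paragraph{Seeding.}
The verifier posts a uniform $\phi\in\F$ for each tape element.

\paragraph{Delivery.}
Each opening is sent to the server whose circuit it belongs to. An honest server falls silent if an opening for an accepted posting is missing or wrong.

\paragraph{Evaluation.}
A tape element equals its $\phi$ plus the sum of its contributions. The \emph{mask} of a multiplication gate is the sum of its contributions. Everyone can compute commitments to these sums by homomorphism. A public value $a$ has commitment $g^a$, and linear gates are evaluated on commitments. The server's string consists of the following items, in circuit order.

\begin{itemize}[leftmargin=*]
\item \emph{Multiplication.} Let the inputs have commitments $C_u=\Com(u;\alpha)$ and $C_v=\Com(v;\beta)$, and let the mask have commitment $C_r=\Com(r;\gamma)$. The item is
\[
\Delta=uv-r,\qquad \pi=g^{u\beta+v\alpha-\gamma}h^{\alpha\beta}.
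\]
The output wire gets the commitment $C=C_rg^\Delta=\Com(uv;\gamma)$. The predicate $\Chk$ tests that
\begin{equation}\label{eq:mult}
e(C_u,C_v)=e(C,g)\,e(\pi,h).
\end{equation}
\item \emph{Message.} The item is the opening of the wire's commitment, which $\Chk$ verifies.
\end{itemize}
The predicate also requires canonical encodings of all elements. Honest items pass, because for $h=g^\tau$ both sides of~\eqref{eq:mult} have exponent $uv+\tau(u\beta+v\alpha)+\tau^2\alpha\beta$. Note that a server never creates a commitment and never draws a coin.

\subsection{Analysis of the Compiler}

In the \emph{extraction experiment}, the NIZK reference string and the honest proofs are simulated, and openings are extracted from the accepted corrupt postings. This experiment is indistinguishable from the real one. Extraction succeeds except with negligible probability, since different clients have different statements. The honest and extracted openings, together with the verifier's coins, determine the strings that honest servers would submit. We call these the \emph{prescribed strings}.

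\begin{Lem}[Uniqueness]\label{lem:unique}
In the extraction experiment, with any PPT adversary, confined or not, every posted server string is the prescribed one, except with negligible probability.
\end{Lem}

\begin{proof}
Given a random $h=g^\tau$, we can run the experiment and compute the prescribed strings without knowing $\tau$. We may assume $\tau\ne0$. Consider the first posted item that differs from the prescribed one. The commitments defined before it are the prescribed commitments.

Suppose it is a multiplication item $(\Delta',\pi')\ne(\Delta,\pi)$. Dividing the two instances of~\eqref{eq:mult} gives
\[
e(g,g)^{\Delta'-\Delta}=e(\pi/\pi',h).
\]
If $\Delta'=\Delta$, this forces $\pi'=\pi$. Hence $\Delta'\ne\Delta$, and $(\pi/\pi')^{1/(\Delta'-\Delta)}=g^{1/\tau}$.

If it is a message item, we have two openings of one commitment, and these give $\tau$. In both cases we compute $g^{1/\tau}$, which is infeasible under DLIN.
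\end{proof}

Uniqueness controls the board. Aborts and covert bits, however, can depend on a server's whole state, including masks and blinding factors. The next lemma shows that the compiler adds no useful correlation between the states of different servers.

\begin{Lem}[Local simulation]\label{lem:local}
Suppose at least one client is honest. For every PPT adversary, there are efficient deterministic functions $\Pub$ and $\Priv_i$ such that $\View$ is computationally indistinguishable from the view in the following experiment.
\begin{enumerate}
\item Efficiently sample a string $\zeta$, without using the honest inputs. It fixes the first two phases, the corrupt clients' openings, and all coins of the adversary.
\item Run the inner protocol honestly on the honest and extracted data. Tape elements with an honest sponsor are fresh and uniform. The others are fixed by $\zeta$. Let $m$ be the inner messages, and let $V_i$ be the data and tape of $\Ser_i$.
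\item Resume the adversary, with $\Priv_i(\zeta,m,V_i)$ as the honest deliveries to $\Ser_i$. The filter admits exactly the strings $\Pub(\zeta,m)$.
\end{enumerate}
In Step 3, an honest server may be replaced by a program that falls silent if a corrupt delivery is invalid, and otherwise submits the strings $\Pub(\zeta,m)$.
\end{Lem}

\begin{proof}[Proof sketch]
With the trapdoor $\tau$, honest commitments can be opened to any value. One honest contribution makes $\Delta$ uniform, and the proofs are then determined by public information. Each server's masks and blinding factors can be filled in afterwards from its own wire values. The full proof is in Appendix~\ref{app:local}.
\end{proof}

\subsection{One Server}

Take the following inner protocol. A client's data are the bits of $x_j$. The server adds the inputs in a balanced tree, evaluates $\M$ with coins from its tape, and sends $y$. Each adder is sponsored by the clients below it, and everything else by all clients. The compiled protocol has one turn. Each client posts $O(d\log K\log n+|\M|\log q)$ commitments.

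\begin{Thm}\label{thm:one}
Assume DLIN, and let $\M$ be $(\varepsilon,\delta)$-DP. This protocol is complete and verifiable. For a $0$-confined adversary, fix the inputs of the other honest clients, and let $p(x_j)$ be the probability of halting. Then, for all neighbouring $x_j,x_j'$ and every PPT test $D$,
\[
\Pr[D(\View(x_j))=1]\le e^\varepsilon\Pr[D(\View(x_j'))=1]+\delta+p(x_j)+e^\varepsilon p(x_j')+\negl(\kappa).
\]
\end{Thm}

\begin{proof}
Honest strings pass $\Chk$. An honest verifier makes the tape uniform, so Lemma~\ref{lem:unique} gives verifiability.

In the experiment of Lemma~\ref{lem:local}, we have $m=y$. Let $W$ be the view obtained by posting $\Pub(\zeta,y)$ regardless of the submission. Given $\zeta$, it is a function of $y$, and $y$ is within negligible distance of a sample of $\M$. So $W$ is $(\varepsilon,\delta+\negl(\kappa))$-DP. It differs from the experiment's view only when the run halts. Apply this comparison at $x_j$ and at $x_j'$.
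\end{proof}

Thus a backdoor can increase the privacy loss only in proportion to how often it is caught.

\section{The Two-Server Protocol}\label{sec:two}

We now address Challenge 3 by choosing a suitable inner protocol. The two servers will hold XOR shares of a string whose parities reveal almost nothing beyond $y$. Put $t=B+\kappa$.

\subsection{The Virtual Circuit}

Give each client an additional input $z_j\in\Z_K^{d'}$, and define
\[
F(x,z,\rho)=\M(x;\rho)+z,\qquad x=\sum_jx_j,\quad z=\sum_jz_j .
\]
Well-formed data will have $z_j=0$. Only the simulator uses another value.

Imagine $2t+1$ \emph{virtual parties}. Each receives an additive share of every $(x_j,z_j)$ and adds its $n$ shares in a balanced tree. Each also draws a uniform XOR share of $\rho$. They then run BGW to compute $F$ on the shared values.

Write this entire computation as a Boolean circuit $\Gamma$, with input wires, random wires and two-input gates. Every wire is a function of the view of one virtual party. An input wire is sponsored by its client, a wire in an adder by the clients below that adder, and every other wire by all clients.

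\subsection{The Inner Protocol}

An \emph{encoding} of a bit $w$ is a triple $(a,b,w\oplus ab)$ with $a,b$ uniform. It is decoded by $\Dec(a,b,c)=c\oplus ab$. The servers hold XOR shares of an encoding of each wire of $\Gamma$.

They use oblivious transfer (OT), in which $\Ser_1$ has a table of bits $(T_I)_{I\in\bin^8}$, and $\Ser_2$ has an index $I$ and obtains $T_I$. Section~\ref{sec:ot} implements it.

\begin{enumerate}[leftmargin=*]
\item \emph{Data.} Client $j$ shares $(x_j,0)$ uniformly among the virtual parties. It encodes each resulting bit and shares each encoding uniformly between the servers. Data are well formed if they are bits that decode to an element of $X_j\times\{0\}$.
\item \emph{Public shift.} $\Ser_1$ sends a tape element $\xi$ sponsored by all clients. Every later coin is the XOR of a fresh tape coin and a fresh bit of the public string $\mathsf{PRG}(\xi)$.
\item \emph{Random wire.} Each server draws three coins as its share.
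\item \emph{Gate $G$.} Let $P_i,Q_i\in\bin^3$ be the shares of the two inputs held by $\Ser_i$. Then $\Ser_1$ draws $a_1,b_1,c_1$, and $\Ser_2$ draws $a_2,b_2$. By one OT with index $(P_2,Q_2,a_2,b_2)$, $\Ser_2$ obtains
\[
c_2=c_1\oplus(a_1\oplus a_2)(b_1\oplus b_2)\oplus G\bigl(\Dec(P_1\oplus P_2),\Dec(Q_1\oplus Q_2)\bigr).
\]
The new shares are $(a_i,b_i,c_i)$.
\item \emph{Output wire.} By one OT with index $P_2$, padded with zeros, $\Ser_2$ obtains $\Dec(P_1\oplus P_2)$. It sends this bit.
\end{enumerate}

The tape elements and multiplication gates used to process a wire inherit that wire's sponsors. Sponsor sets only grow along $\Gamma$, so the sponsor condition holds. The public shift ensures that OTs are correct even on wires whose sponsors are all corrupt.

The protocol of Theorem~\ref{thm:main} is the compilation of this inner protocol.

\subsection{Oblivious Transfer with Local Simulation}\label{sec:ot}

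For each OT, the servers first generate a random instance. In it, $\Ser_1$ has bits $\mathbf k=(k_p)_{p\in\bin^8}$, and $\Ser_2$ has an index $c$ and the bit $k_c$. They make $\kappa$ independent attempts of the following kind and use the first that succeeds. If none succeeds, they use the first attempt.

\begin{enumerate}[leftmargin=*]
\item $\Ser_2$ draws $c\in\bin^8$ and $b^*\in\bin$. It sends a key for each position $(p,b)\in\bin^8\times\bin$. The key at $(c,b^*)$ comes from $\Gen$. The others are \emph{raw}, meaning that they are strings copied from its coins.
\item $\Ser_1$ draws $\mathbf k$. At position $(p,b)$, it sends $\Enc(pk_{p,b})$ if $b=k_p$, and a raw string otherwise.
\item $\Ser_2$ runs $\Test$ at $(c,b^*)$ and announces whether it succeeded. On success, it takes $b^*$ as $k_c$.
\end{enumerate}

To transfer $T_I$, the servers use the standard reduction~\cite{Bea95}. They send, in this order,
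\begin{equation}\label{eq:online}
\tilde I=I\oplus c,\qquad \tilde T_p=T_p\oplus k_{p\oplus\tilde I}\quad(p\in\bin^8),
\end{equation}
and $\Ser_2$ computes $T_I=\tilde T_I\oplus k_c$.

\begin{Lem}\label{lem:ot}
With uniform coins, the OT is correct except with negligible probability. Moreover, there are a PPT algorithm $S_0$, which outputs messages $\mu$ and a state $st$, and efficient functions $S_1,S_2$ with the following property. The real tuple consisting of $c$, $\mathbf k$, the messages of the attempts and the two servers' coins is computationally indistinguishable from
\[
\bigl(c,\ \mathbf k,\ \mu,\ S_1(st,\mathbf k),\ S_2(st,c,k_c)\bigr),
\]
where $(c,\mathbf k)$ is uniform and independent of $(\mu,st)$.
\end{Lem}

The proof is in Appendix~\ref{app:two}.

\subsection{Analysis of the Two-Server Protocol}

Fix the corrupt clients' data. Call a wire of $\Gamma$ \emph{hidden} if it has an honest sponsor, and \emph{exposed} otherwise.

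Let $\theta$ specify $\rho$ and the pairs $(x_j,z_j)$ of the honest clients. Share these values uniformly among the virtual parties, and evaluate $\Gamma$ with uniform BGW coins. Let $E_\theta$ be the concatenation of independent encodings of all hidden wires. The next lemma is the argument of~\cite{GIMSS}, applied to this circuit.

\begin{Lem}\label{lem:rect}
Suppose $\theta$ and $\theta'$ give the same value of $F$. Let $U$ be an independent uniform string of the same length as $E_\theta$. For all sets $\mathcal S_1,\mathcal S_2$,
\[
\bigl|\Pr[U\in\mathcal S_1,\ U\oplus E_\theta\in\mathcal S_2]-\Pr[U\in\mathcal S_1,\ U\oplus E_{\theta'}\in\mathcal S_2]\bigr|\le2^{-t}.
\]
\end{Lem}

\begin{proof}
Any $t$ wires lie in the views of at most $t$ virtual parties. These parties' shares of $\theta$ are uniform. Given their shares, their BGW views depend only on the output. Hence any $t$ wires have the same joint distribution under $\theta$ and $\theta'$.

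Let $\chi_S(E)=(-1)^{\sum_{i\in S}E_i}$. If $S$ meets at most $t$ encodings, then $\E\chi_S(E_\theta)=\E\chi_S(E_{\theta'})$. Otherwise, condition on all wire values, which leaves the encodings independent. A nontrivial character of $(a,b,w\oplus ab)$ has mean $\pm\frac12$ if it involves the last bit, and mean $0$ if it does not. Both expectations therefore have absolute value at most $2^{-t-1}$. In all cases,
\[
|\E\chi_S(E_\theta)-\E\chi_S(E_{\theta'})|\le2^{-t}.
\]

Let $f_i$ be the indicator of $\mathcal S_i$. Fourier expansion gives
\[
\Pr[U\in\mathcal S_1,\ U\oplus E_\theta\in\mathcal S_2]=\sum_S\hat f_1(S)\hat f_2(S)\,\E\chi_S(E_\theta).
\]
By Cauchy--Schwarz and Parseval, $\sum_S|\hat f_1(S)\hat f_2(S)|\le1$. The bound follows.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:local} and~\ref{lem:ot}, the prescribed strings can be generated from $y$ and common randomness. The state of one server additionally needs only $U$, and that of the other only $U\oplus E_\theta$. The covert answers and the halting turn then partition these pairs into at most $2^B(R+1)$ rectangles. By Lemma~\ref{lem:rect}, we may replace $\theta$ by any $\theta'$ with the same output, and the extra input $z_j$ lets the simulator find one. The full proof is in Appendix~\ref{app:two}.
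\end{proof}

\section{Limitations and Discussion}

Confinement is an assumption about the deployment. The filter must be applied correctly, and the servers must be isolated from each other. The bound $B$ must cover everything that escapes for as long as they keep their deliveries. The outside adversary must also be unable to read deliveries in transit, so the compromised code cannot be the source of the channel keys. Proposition~\ref{prop:limit} shows that some bound on what escapes is unavoidable. We further rely on a uniform reference string and on the protected client's own software.

The protocols do not guarantee an output. A client can stop a run by withholding its openings, and $\Ser_2$ can abort after learning $y$. Such aborts reveal nothing beyond $y$, but they can bias its distribution conditioned on acceptance.

Theorem~\ref{thm:main} is a feasibility result, and we have not implemented it. Its polynomial overhead is large, its proofs are not succinct, and a client's work grows with $|\M|$. We do not know whether the last dependence can be removed. Our local simulation uses the full entropy of the clients' contributions, so it does not allow them to be replaced by short seeds.

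\section{Conclusions}

Verification can certify the privacy of a run as well as its output. Once the clients supply all randomness, a public check leaves a malicious server only the choice to stop. With one server, that choice can still leak. With two confined servers, neither it nor a bounded covert channel reveals anything beyond the curator's output.

\appendix

\section{Additional Details of the Compiler}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Start from the extraction experiment. Change the filter so that it admits exactly the prescribed strings. By Lemma~\ref{lem:unique}, this has a negligible effect. An honest server with valid deliveries always passes $\Chk$, so by the same lemma it submits the prescribed strings. This justifies the replacement in the last sentence of Lemma~\ref{lem:local}.

Next, draw $h=g^\tau$ with a known $\tau\ne0$, and sample its representation in the reference string. This also has a negligible effect. All remaining steps only change the order of sampling.

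\emph{The first two phases.}
For every $a$, the map $\alpha\mapsto a+\tau\alpha$ is a bijection of $\F$. So we may draw each honest commitment as $g^s$, with $s$ uniform and independent of the committed value. Once that value $a$ is chosen, the blinding factor is $(s-a)/\tau$.

The honest proofs are simulated, and nothing is delivered until Seeding has ended. The corrupt openings and the verifier's coins are therefore independent of the honest data and contributions.

\emph{Tapes and masks.}
Condition on the first two phases and the extracted openings. Every tape element or mask with an honest sponsor contains a uniform summand that occurs nowhere else. These elements are thus uniform, mutually independent, and independent of the honest data. Given them, the honest contributions are uniform subject to the required sums.

Wire values do not depend on masks. For each multiplication gate with an honest sponsor, we may therefore draw $\Delta$ uniformly in advance and set $r=uv-\Delta$ later.

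Let $\zeta$ consist of the first two phases, the adversary's coins, the extracted openings, $\tau$, the exponents $s$, these values $\Delta$, and independent random bits for the sampling below. Given $\zeta$, the inner execution has the distribution stated in Step 2.

\emph{The function $\Pub$.}
Process the gates in order, keeping the logarithm to base $g$ of every commitment. The logarithms of the clients' commitments are known from $\zeta$.

For a multiplication gate with an honest sponsor, $\Delta$ is in $\zeta$. For any other multiplication gate, the sponsor condition implies that $\zeta$ fixes its mask and every data or tape element that reaches it. Its $\Delta$ can then be computed from $\zeta$ and $m$.

Let $s_u,s_v,s_C$ be the logarithms of $C_u,C_v,C$. The only solution of~\eqref{eq:mult} is $\pi=g^{(s_us_v-s_C)/\tau}$. A message wire has its value $a$ in $m$. If its commitment has logarithm $s$, its opening is $(a,(s-a)/\tau)$. This computes all prescribed strings from $(\zeta,m)$.

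\emph{The functions $\Priv_i$.}
Evaluate the circuit of $\Ser_i$ on $V_i$ and $m$. Set $r=uv-\Delta$ at each multiplication gate with an honest sponsor. Using the random bits in $\zeta$, draw the honest contributions to each mask and tape element subject to their sum. Finally, compute the blinding factor of each honest contribution and data element from its exponent $s$. Every commitment belongs to the circuit of one server, so no other $V_{i'}$ is needed.
\end{proof}

\section{Additional Details of the Two-Server Protocol}\label{app:two}

\begin{proof}[Proof of Lemma~\ref{lem:ot}]
Except with negligible probability, an attempt succeeds exactly when $b^*=k_c$. This event has probability $1/2$ and is independent of $(c,\mathbf k)$. So the OT is correct except with negligible probability. Up to negligible error, the pair $(c,\mathbf k)$ of the first successful attempt is uniform, and is independent of that attempt's number and of all other attempts.

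The algorithm $S_0$ runs all attempts honestly. It then replaces the first successful one by an attempt in which every key comes from $\Gen$, every ciphertext comes from $\Enc$, and success is announced. It stores all coins and messages in $st$, with spare uniform bits for any unused coins.

For the other attempts, $S_1$ and $S_2$ return the honest coins. For the replaced attempt, they act as follows.
\begin{itemize}[leftmargin=*]
\item $S_1(st,\mathbf k)$ returns $\mathbf k$ and the coins of $\Enc$ at the positions $(p,k_p)$. It presents the other ciphertexts as raw strings.
\item $S_2(st,c,k_c)$ returns $c$, the bit $b^*=k_c$, and the coins of $\Gen$ at $(c,k_c)$. It presents the other keys as raw strings.
\end{itemize}

Fix $(c,\mathbf k)$. In both distributions, the positions are independent. There are three cases.
\begin{itemize}[leftmargin=*]
\item At $(c,k_c)$, the two distributions are identical.
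\item At $(p,k_p)$ with $p\ne c$, the key is uniform in one distribution and comes from $\Gen$, with its coins withheld, in the other. The ciphertext and its coins are obtained from the key in the same way.
\item At $(p,1-k_p)$, the pair $(pk,ct)$ is uniform in one distribution and is generated, with all coins withheld, in the other.
\end{itemize}
The last two differences are undetectable because $(pk,ct)$ is pseudorandom. A hybrid argument over the positions completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Cost.}
Each wire of $\Gamma$ requires $\mathrm{poly}(\kappa)$ tape elements and arithmetic gates. A client sponsors its own input wires, at most $(2t+1)\lceil\log_2n\rceil$ adders, and $\mathrm{poly}(t,|\M|)$ other wires. Its commitments and NIZK therefore take time $\mathrm{poly}(\kappa,B,|\M|,\log n)$. The total work and the number $R$ of turns are polynomial.

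\emph{Completeness and verifiability.}
Honest strings pass $\Chk$. If the verifier is honest, all tape elements are uniform given the postings. All coins, and hence $\rho$, are then statistically close to uniform. By Lemma~\ref{lem:ot}, all OTs are correct except with negligible probability. The extracted data have $z_j=0$, so the prescribed output is $\M(\sum_jx_j;\rho)$. Lemma~\ref{lem:unique} excludes any other accepted output.

\medskip
For emulation, start from the experiment of Lemma~\ref{lem:local}. The corrupt inputs $x_j$ are determined by $\zeta$.

\emph{Step 1: exposed wires.}
The element $\xi$ has an honest sponsor, so it is uniform given $\zeta$. The coins used for exposed wires are a string fixed by $\zeta$, XORed with bits of $\mathsf{PRG}(\xi)$. Whether an OT errs on given coins can be decided efficiently. By pseudorandomness and Lemma~\ref{lem:ot}, all OTs on exposed wires are correct except with negligible probability.

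An exposed wire depends only on exposed wires. Its messages and both of its shares are thus functions of $(\zeta,\xi)$. Except with negligible probability, the shares decode to the wire's value in $\Gamma$.

\emph{Step 2: hidden OTs.}
Given $(\zeta,\xi)$, the coins used for hidden wires are independent and fair, up to negligible error. Apply Lemma~\ref{lem:ot} to each OT on a hidden wire, including the output OTs. The rest of the experiment is an efficient randomized function of the tuples in that lemma. By a hybrid argument, the view changes indistinguishably.

Each of these OTs now has an independent uniform pair $(c,\mathbf k)$ and is correct. The wire shares do not depend on these pairs. For fixed $(I,T)$, Equation~\eqref{eq:online} is a bijection from $(c,\mathbf k)$ to $(\tilde I,\tilde T)$. We may therefore draw every $(\tilde I,\tilde T)$ uniformly in advance and set
\begin{equation}\label{eq:explain}
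k_{p\oplus\tilde I}=T_p\oplus\tilde T_p,\qquad c=I\oplus\tilde I,\qquad k_c=T_I\oplus\tilde T_I .
\end{equation}

\emph{Step 3: the two states.}
Let $U_i$ be the concatenation of the shares of hidden wires held by $\Ser_i$. At each hidden wire, the share of $\Ser_1$ consists of three fresh bits. Independently of that share, the XOR of the two shares is a fresh encoding of the wire's value. A random wire has a uniform value. Hence
\[
(U_1,U_2)=(U,\ U\oplus E_\theta),
\]
where $U$ is independent and uniform. Here $\theta$ consists of the honest inputs, $z_j=0$, and a uniform $\rho$. The output is $y=\M(\sum_jx_j;\rho)$.

Extend $\zeta$ to a string $\zeta^*$ by adding $\xi$, all outputs of $S_0$, all pairs $(\tilde I,\tilde T)$ of hidden wires, and random bits for converting coins back into tape elements. The string $\zeta^*$ is sampled without the honest inputs, and $\rho$ is independent of it.

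All inner messages are functions of $(\zeta^*,y)$. Each table $T$ is determined by the shares of $\Ser_1$. Each pair $(I,T_I)$ is determined by the shares of $\Ser_2$ and by $y$. By~\eqref{eq:explain}, the inputs of $S_i$, and hence all of $V_i$, are functions of $(\zeta^*,y,U_i)$. Consequently:
\begin{itemize}[leftmargin=*]
\item the strings admitted by the filter are a function of $(\zeta^*,y)$;
\item the honest deliveries to $\Ser_i$ are a function of $(\zeta^*,y,U_i)$.
\end{itemize}
These functions are efficient and are defined for every value of $U_i$.

\emph{Step 4: the simulator.}
The simulator samples $\zeta^*$, submits the extracted corrupt inputs, and receives $y$. Let $x_C$ be the sum of the corrupt inputs. The simulator defines $\theta'$ by setting $\rho$ and all honest $x_j,z_j$ to zero, except that one honest client has
\[
z_j=y-\M(x_C;0).
\]
Thus $\theta'$ also gives the output $y$. The simulator samples $(U,U\oplus E_{\theta'})$ and runs the adversary using the functions of Step 3.

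Couple the two experiments so that they have the same $\zeta^*$, and so that the curator uses the coins $\rho$ of Step 3. Fix these values, which fixes $y$. It remains to compare the views obtained from $\theta$ and $\theta'$.

\emph{Case (a).}
We may assume that $\A_0$ asks exactly $B$ covert queries. The adversary is now deterministic and the admitted strings are fixed. Its view is determined by the $B$ answers and by the halting turn, if any. There are at most $2^B(R+1)$ such outcomes.

Fix one outcome. This fixes everything that each $\A_i$ receives apart from its honest deliveries. The outcome occurs exactly when each $\A_i$ gives the specified answers, and submits or fails to submit the admitted string in the specified turns. For each $i$, this is a condition on $U_i$ alone. The outcome therefore corresponds to a set $\mathcal S_1\times\mathcal S_2$.

By Lemma~\ref{lem:rect}, the two views have statistical distance at most
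\[
2^B(R+1)\,2^{-t}=(R+1)\,2^{-\kappa},
\]
which is negligible.

\emph{Case (b).}
Replace the honest server as permitted by Lemma~\ref{lem:local}. Its behaviour then depends only on $(\zeta^*,y)$ and on what $\A_0$ sends. The view is a function of $(\zeta^*,y,U_i)$, where $\Ser_i$ is the corrupt server. The string $U_i$ is uniform under both $\theta$ and $\theta'$, so the two views have the same distribution.
\end{proof}

\end{document}
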